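# On the Minimax Optimality of Sample-Based Model Predictive Control Under Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ samples of the noise in a control problem, stochastic dynamic programming (SDP) optimizes against their empirical distribution, whereas model predictive control (MPC) keeps only their average. We compare both with the best possible use of the data. Our setting is a convex, Lipschitz, discounted problem with hard constraints and bounded noise, started at a smooth and stable interior steady state. The noise distribution is unknown, but its root-mean-square distance from the nominal value is at most $\sigma$. When $N\to\infty$ and $N\sigma\to0$, the minimax regret over all data-driven policies is $(\kappa^2+o(1))\sigma^2/N$, and MPC attains it. The worst-case regret of SDP is at least $(\Lambda^2-o(1))\sigma^2/N$. Here $\kappa$ and $\Lambda$ are the tangent slope and the steepest secant slope of a weighted shadow price of the deterministic problem, and $\Lambda/\kappa$ can be arbitrarily large. The range extends to $N\sigma^2\to0$ for strongly convex costs with linear objective uncertainty, but not in general. For small noise confined to a fixed neighbourhood of its nominal value, SDP becomes minimax optimal once $N\sigma^2\to\infty$. For such noise we also expand the performance gap at a given distribution, which shows how skew and tails determine the sample size at which SDP overtakes MPC.

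**Key words:** Sample average approximation, stochastic dynamic programming, model predictive control, minimax regret.

## 1. Introduction

A planner with $N$ observations of a random price or inflow can use them in two familiar ways. Sample-based stochastic dynamic programming (SDP) treats their empirical distribution as the truth. Sample-based model predictive control (MPC) replaces all future noise by their average. The second method discards almost all of the data and is generally inconsistent, yet it sometimes performs better.

Keehan, Philpott, and Anderson (2025) asked when this happens. They interpreted MPC as distributionally robust when its Bellman operator preserves concavity in the noise, as is typical of objective uncertainty. They interpreted it as distributionally optimistic when convexity is preserved, as is typical of constraint uncertainty. For one selling problem they also found that right skew and long right tails favour MPC. As they point out, the two interpretations do not rank the methods. We take up their question together with a stronger one:

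> *Can any use of the samples do better than MPC?*

We identify a regime in which the worst-case answer, to leading order, is no. Consider a convex problem started at a smooth and stable interior steady state, with bounded noise of root-mean-square size at most $\sigma$. Rare large shocks are allowed, and they may drive the system into its constraints. For $1\ll N\ll1/\sigma$, MPC attains the minimax regret at scale $\sigma^2/N$ with the exact constant. The competitors include policies that keep learning during operation. SDP can miss this constant by an arbitrarily large factor.

Small-noise analysis of certainty equivalence goes back to Fleming (1971). Messerer et al. (2024) show that MPC with the true mean loses $O(\sigma^4)$ in smooth unconstrained problems. That work has no sampling error, so MPC cannot outperform SDP in it. Milz and Shapiro (2025) and Chen, Isik, and Milz (2026) derive limit laws for SDP value functions at a fixed distribution. We use the same linearization of the Bellman equation.

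For regular static problems, sample average approximation is locally asymptotically minimax (Duchi and Ruan 2021, Yang and Yuan 2026). Our results show that this optimality is not uniform as the variance shrinks. Besbes and Mouchtaki (2023) find worst-case suboptimality at finite $N$ in the newsvendor problem. Lan et al. (2025) describe the bias–variance trade-off between sample averaging and a nearly correct regular parametric model.

We also compare SDP and MPC at a given small-noise distribution. The mechanism is that a correction to a sample-based decision can help or hurt through its covariance with that decision. This appears for static problems in Anderson and Philpott (2022) and Gotoh, Kim, and Lim (2023). Here it gives a formula for the crossover sample size in terms of the deterministic problem's shadow prices.

In Section 2 we state the problem and our assumptions. Section 3 contains the minimax results, and Section 4 the comparison at a given distribution. In Section 5 we apply these to storage with random prices or random inflows. Section 6 is a discussion. The appendices contain the proofs.

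## 2. Stochastic Optimal Control

Let $\mathcal X$, $\mathcal U$, and $\Xi\subset\mathbb R^m$ be compact convex sets of states, controls, and noise outcomes in Euclidean spaces. Fix $\beta\in(0,1)$. We study

$$
\begin{aligned}
\text{minimize}\quad&\mathbb E\Big[\sum_{t\ge1}\beta^{t-1}\varphi(x^t,u^t,\xi^t)\Big]\\
\text{subject to}\quad&u^t\in\mathcal U(x^t,\xi^t)\subset\mathcal U,\qquad x^{t+1}=f(x^t,u^t,\xi^t):=Ax^t+Bu^t+L\xi^t .
\end{aligned}\tag{SOC}
$$

The $\xi^t$ are independent with distribution $P$, and $\xi^t$ is observed before $u^t$ is chosen. Taking $f=u$ gives the formulation of Keehan et al. (2025).

For a distribution $Q$ on $\Xi$, the Bellman equation is

$$
F_Q=\varphi+\beta V_Q\circ f,\qquad v_Q(x,\xi)=\min_{u\in\mathcal U(x,\xi)}F_Q(x,u,\xi),\qquad V_Q(x)=\int v_Q(x,\xi)\,dQ(\xi).
$$

Let $u_Q(x,\xi)$ be any measurable minimizer, $y_Q(x,\xi)$ the resulting next state, and $a_Q=F_Q-v_Q\ge0$. We write $\delta_\xi$ for a point mass and abbreviate the subscript $\delta_\mu$ to $\mu$. Positive constants $c,C$ depend only on the control problem, including $\beta$.

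**Assumption 1.**

1. The mapping $\mathcal U(\cdot,\cdot)$ is continuous with nonempty compact values, feasible controls keep the state in $\mathcal X$, and $\varphi$ is continuous.
2. For each $\xi$, the feasible pairs $(x,u)$ form a convex set on which $\varphi$ is convex.
3. The functions $v_Q$ are Lipschitz on $\mathcal X\times\Xi$, uniformly in $Q$.

Value iteration gives a simple sufficient condition for the third part. It holds if $\varphi$ is Lipschitz and, after any change $(\Delta x,\Delta\xi)$, feasibility can be restored by moving the control at most $C(\|\Delta x\|+\|\Delta\xi\|)$ and the next state at most $\|\Delta x\|+C\|\Delta\xi\|$.

Our second assumption concerns only the deterministic problem with nominal noise $\mu$. Subscripts $x,u$ denote partial derivatives.

**Assumption 2.**

1. The initial state is $x^1=\bar x=f(\bar x,\bar u,\mu)$. The point $(\bar x,\bar u,\mu)$ is interior to the set of feasible triples, and $\varphi$ is $C^\infty$ near it.
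2. At this point, $\varphi_u+\beta B^\top\bar\lambda=0$ and $\bar\lambda=\varphi_x+\beta A^\top\bar\lambda$ for some $\bar\lambda$.
3. At this point, some $M\succeq0$ satisfies
$$
H:=\varphi_{uu}+\beta B^\top MB\succ0,\qquad M=\varphi_{xx}+\beta A^\top MA-K^\top HK,
$$
where $K:=-H^{-1}(\varphi_{ux}+\beta B^\top MA)$. The matrix $\Gamma:=A+BK$ has spectral radius less than one.

These are the usual stationarity and Riccati conditions for a stable steady state. Away from it, costs may have kinks and constraints may bind.

### 2.1. Data-Driven Policies

Let $\xi_1,\dots,\xi_N$ be independent samples from $P$, independent also of $\xi^1,\xi^2,\dots$. Write $P_N$ for their empirical distribution and $\mu_N$ for their average. SDP uses the rule $u_{P_N}$, and MPC uses $u_{\mu_N}$.

A *data-driven policy* $\pi$ chooses each feasible $u^t$ as a measurable, possibly randomized, function of the samples and of $\xi^1,\dots,\xi^t$. Its regret is

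$$
\operatorname{Reg}(\pi,P):=\mathbb E\sum_{t\ge1}\beta^{t-1}\varphi(x^t,u^t,\xi^t)-V_P(\bar x)=\mathbb E\sum_{t\ge1}\beta^{t-1}a_P(x^t,u^t,\xi^t).\tag{1}
$$

The expectation includes the samples, and the second equality follows by telescoping.

### 2.2. Shadow Prices

Define $\lambda(\xi)=\nabla_xv_\mu(\bar x,\xi)$ wherever this gradient exists. It is the shadow price of the state when today's noise is $\xi$ and all future noise is $\mu$. Put

$$
\iota(\xi)=-\beta H^{-1}B^\top(I-\beta\Gamma^\top)^{-1}\big(\lambda(\xi)-\bar\lambda\big),\qquad \psi(\xi)=\frac{H^{1/2}\iota(\xi)}{\sqrt{2(1-\beta)}} .
$$

The function $\iota$ is the influence function of the optimal control, in the sense of Hampel (1974), and $\psi$ weights it by cost.

Lemma 1 in Appendix A supplies a fixed closed ball $\Xi_0$ about $\mu$ on which $\psi$ is smooth, with $\psi(\mu)=0$. Write $\psi'$ and $\psi''$ for its derivatives at $\mu$. Define

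$$
\kappa=\|\psi'\|_{\mathrm{op}},\qquad \Lambda=\sup_{z\ne\mu}\frac{\|\psi(z)\|}{\|z-\mu\|},
$$

where $z$ ranges over the domain of $\lambda$. Let $\Lambda_0$ be the same supremum over $\Xi_0$. Then $\kappa\le\Lambda_0\le\Lambda$.

The first inequality is strict if $\langle\psi'e,\psi''[e,e]\rangle\ne0$ for some unit vector $e$ with $\|\psi'e\|=\kappa$. Indeed,

$$
\|\psi(\mu+se)\|^2=\kappa^2s^2+\langle\psi'e,\psi''[e,e]\rangle s^3+O(s^4),
$$

and $s$ may have either sign.

## 3. Worst-Case Out-of-Sample Performance

Let $\mathcal P_\sigma$ be the set of distributions on $\Xi$ with $\mathbb E\|\xi-\mu\|^2\le\sigma^2$. Let $W_{\rm S}$ and $W_{\rm M}$ be the worst-case regrets of SDP and MPC over $\mathcal P_\sigma$, and set

$$
W_\star=\inf_\pi\sup_{P\in\mathcal P_\sigma}\operatorname{Reg}(\pi,P).
$$

The policies in this infimum may use $\mu$ and $\sigma$. MPC uses neither.

**Definition 1.** The problem has *regular objective uncertainty* if $L=0$, the feasible controls do not depend on $\xi$, and $\varphi=\varphi_0(x,u)+\xi^\top\varphi_1(x,u)$, where $\varphi_1$ is affine and $\varphi_0$ is strongly convex in $u$, uniformly in $x$.

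**Theorem 1.** *Let Assumptions 1 and 2 hold. If $N\to\infty$ and $N\sigma\to0$, then*

$$
\frac{N}{\sigma^2}W_\star\to\kappa^2,\qquad \frac{N}{\sigma^2}W_{\rm M}\to\kappa^2,\qquad \liminf\frac{N}{\sigma^2}W_{\rm S}\ge\Lambda^2 .
$$

*Under regular objective uncertainty, $N\sigma\to0$ can be weakened to $N\sigma^2\to0$.*

When $\kappa>0$, it follows that $W_{\rm M}/W_\star\to1$ and $\liminf W_{\rm S}/W_\star\ge\Lambda^2/\kappa^2$.

The reason is that a shock of size $w$ has probability at most $\sigma^2/w^2$. If $w\gg\sigma\sqrt N$, it is usually absent from the sample. When it does appear, its weight $1/N$ is far too high. SDP then overreacts along the secant of $\psi$. MPC sees only a small shift in the mean and reacts along the tangent, at a cost no policy can avoid for ordinary small fluctuations.

**Example 1.** A merchant receives one unit each period and chooses the next inventory $y\in[0,2]$, selling $s=x+1-y\ge0$. With price $\xi\in[0,3]$, linear price impact, and $0<\theta<1-\beta$, let

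$$
\varphi=-(\xi-s/2)s+\tfrac\theta2(y-1)^2,\qquad \mu=\bar x=1 .
$$

Assumptions 1 and 2 hold, with regular objective uncertainty. The unconstrained deterministic solution is feasible from every state. Hence $V_\mu(x)=\frac M2(x-1)^2+\text{const}$, where $M=g/(1+g)$ and $g=\theta+\beta M\le\theta/(1-\beta)<1$.

Near $\mu$ we have $\lambda(\xi)=-M(\xi-1)$. At price $3$ the merchant sells everything, so $\lambda(3)=-1$. Thus $\Lambda/\kappa\ge1/(2M)$. For $N\to\infty$ and $N\sigma^2\to0$,

$$
\liminf\frac{W_{\rm S}}{W_{\rm M}}\ge\Big(\frac{1-\beta}{2\theta}\Big)^2,
$$

which is arbitrarily large for small $\theta$. ∎

The next example shows that the range $N\sigma\to0$ cannot be extended to $N\sigma\to\infty$ under constraint uncertainty.

**Example 2.** Let the control be the next state $y\in[-2,2]$. Let $\xi=(p,q)\in[-2,2]\times[-1,1]$, $\mu=0$, $\bar x=0$, and

$$
\varphi=\tfrac12(y+p)^2+\tfrac4\beta(q-x-1)_+ .
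$$

The last term is the cost of a shortfall in a constraint with random right-hand side. The rule $u_Q$ minimizes $\frac12(y+p)^2+4\mathbb E_Q(q-y-1)_+$.

Give $(2,0)$ probability $\sigma^2/8$, and split the rest equally between $(0,\pm\sigma/2)$. After observing $p=2$, MPC chooses $y=q_N-1$, where $q_N$ is the sample average of $q$. For $\sigma\le1/2$, the true objective has slope at most $-1/2$ between this point and $\sigma/2-1$. Since $\mathbb Eq_N=0$, the first period alone gives $W_{\rm M}\ge\sigma^3/32$.

Now consider choosing $y=-p$ when $p\le1/2$ and following SDP otherwise. Fix any $P\in\mathcal P_\sigma$.

- In the first case, the strongly convex true objective has a subgradient of size at most $16\sigma^2$ at the chosen point. The loss is $O(\sigma^4)$.
- The second case has probability at most $4\sigma^2$. Its loss is at most eight times the $L^1$ distance between the true and empirical distribution functions of $q$. This distance has mean at most $N^{-1/2}\int_{-1}^1\min\{1,\sigma/|s|\}\,ds$.

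Therefore $W_\star=O(\sigma^4+\sigma^3N^{-1/2}\log(1/\sigma))$. It follows that $W_{\rm M}/W_\star\to\infty$ when $\sigma\to0$ and $N\sigma\to\infty$.

In this problem $\kappa=0$. Adding Example 1 as an uncoupled component makes $\kappa>0$ and preserves the conclusion, since by (10) below it adds only $o(\sigma^3)$ to the upper bound. ∎

For noise supported on $\Xi_0$ we can also identify where SDP takes over. A superscript $0$ indicates that $\mathcal P_\sigma$ is restricted to such distributions.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\sigma\to0$ and $N\to\infty$. Then $NW^0_{\rm S}/\sigma^2\to\Lambda_0^2$. Moreover:*

1. *If $N\sigma^2\to0$, then $NW^0_\star/\sigma^2$ and $NW^0_{\rm M}/\sigma^2$ both tend to $\kappa^2$.*
2. *If $N\sigma^2\to\infty$, then $NW_\star^0/\sigma^2\to\Lambda_0^2$, while $NW^0_{\rm M}/\sigma^2\to\infty$ unless $\psi$ is affine on $\Xi_0$.*
3. *The policy that uses MPC when $\sum_i\|\xi_i-\mu_N\|^2\le2(\operatorname{diam}\Xi)^2$, and SDP otherwise, attains the minimax constant in both regimes.*

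## 4. Out-of-Sample Performance for a Given Distribution

Now let $P$ be supported on $\Xi_0$ with mean $\mu$. Write $\sigma^2=\mathbb E\|\xi-\mu\|^2$ and $m_4=\mathbb E\|\xi-\mu\|^4$, and define

$$
b=\mathbb E\psi(\xi),\qquad S=\mathbb E\|\psi(\xi)\|^2-\mathbb E\|\psi'(\xi-\mu)\|^2 .
$$

The vector $b$ measures the bias from ignoring randomness. The number $S$ measures the extra sampling variance from modelling it, and may be negative. Let $\Delta_N$ be the expected out-of-sample cost of SDP minus that of MPC.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Uniformly over $N\ge1$ and all $P$ on $\Xi_0$ with mean $\mu$,*

$$
\Delta_N=\frac{N-1}{N^2}\,S-\|b\|^2+O\Big(\frac{\sigma^4}{N}+\frac{m_4}{N^2}+\sigma^6\Big).
$$

**Corollary 1.** *Consider a family of such distributions with $\sigma\to0$ and $\liminf\|b\|/\sigma^2>0$. Put $N^\star=S/\|b\|^2$ and fix $\varepsilon\in(0,1)$.*

1. *Suppose $\liminf S/m_4>0$ and $S/\sigma^4\to\infty$. There is a fixed $N_0$ such that, for small $\sigma$, MPC is strictly better whenever $N_0\le N\le(1-\varepsilon)N^\star$, and SDP is strictly better whenever $N\ge(1+\varepsilon)N^\star$. If $S/m_4\to\infty$, one can take $N_0=2$.*
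2. *If $S/m_4\to-\infty$, then for small $\sigma$ SDP is strictly better for every $N\ge2$.*

In the rest of this section the noise is scalar and $\psi''\ne0$.

### 4.1. Skewed Distributions

Let $\xi=\mu+\sigma\zeta$, where $\zeta$ is bounded with mean zero, variance one, and third moment $\gamma$. Taylor expansion gives

$$
S=\gamma\sigma^3\langle\psi',\psi''\rangle+O(\sigma^4),\qquad b=\tfrac12\sigma^2\psi''+O(\sigma^3).
$$

For small $\sigma$, SDP therefore wins at every $N\ge2$ if $\gamma\langle\psi',\psi''\rangle<0$. If the sign is positive, MPC wins from $N=2$ up to the crossover

$$
N^\star\sim\frac{4\gamma\langle\psi',\psi''\rangle}{\sigma\|\psi''\|^2}.\tag{2}
$$

For a scalar state this is $4\gamma\lambda'/(\sigma\lambda'')$. The ratio $-\lambda''/\lambda'$ is the analogue of the coefficient of prudence of Kimball (1990).

### 4.2. Long-Tailed Distributions

Fix $w>0$ with $\mu+w$ interior to $\Xi_0$. Put $g(s)=\|\psi(\mu+s)\|^2-\kappa^2s^2$, so that $g'(s)=O(s^2)$. Let $\xi=\mu+Y-\mathbb EY$.

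First let $Y=\min\{\tau\zeta,w\}$, where $\Pr(\zeta>s)=s^{-\alpha}$ for $s\ge1$, and $2<\alpha<3$. As $\tau\to0$ we have $\sigma\asymp\tau$, $m_4=O(\tau^\alpha)$, $b\sim\sigma^2\psi''/2$, and

$$
S=\mathbb Eg(Y)+O(\tau^3)=\tau^\alpha\int_0^wg'(s)s^{-\alpha}\,ds+O(\tau^3).
$$

If the integral is positive, the crossover has order $\sigma^{\alpha-4}$.

Next let $Y=w$ with probability $\eta\to0$, and $Y=0$ otherwise. If $g(w)>0$, then

$$
N^\star\sim\frac{g(w)}{\eta\,\|\psi(\mu+w)-\psi'w\|^2}\asymp\sigma^{-2}.
$$

In these examples, heavier tails extend the advantage of MPC from about $\sigma^{-1}$ samples to about $\sigma^{-2}$.

## 5. Storage With Stochastic Prices or Inflows

Let the control be the next storage level $y\in[0,x_{\max}]$, let $s\ge0$ be the amount released, and let $\Xi\subset[0,\infty)$. For smooth convex functions $k$ and $h$, consider two problems:

$$
\begin{aligned}
\text{random price:}\quad&\varphi=k(s)-\xi s+h(y),&&s=x+1-y,\\
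\text{random inflow:}\quad&\varphi=k(s)+h(y),&&s=x+\xi-y .
\end{aligned}
$$

In the terminology of Keehan et al. (2025), the first is concavity preserving and the second is convexity preserving. Both satisfy Assumption 1.

**Proposition 1.** *Let the first two parts of Assumption 2 hold. At the steady state, suppose that $k'',h''>0$, and that $k''',h'''\le0$ are not both zero. Then Assumption 2 holds and $\Lambda_0>\kappa>0$. For noise as in Section 4.1, fixed $\varepsilon\in(0,1)$, and small $\sigma$, the method with lower expected out-of-sample cost is as follows, with $N^\star$ given by (2).*

| | Right skew, $\gamma>0$ | Left skew, $\gamma<0$ |
|---|---|---|
| Random price | MPC for $2\le N\le(1-\varepsilon)N^\star$ | SDP for all $N\ge2$ |
| Random inflow | SDP for all $N\ge2$ | MPC for $2\le N\le(1-\varepsilon)N^\star$ |

The conditions on $k'''$ and $h'''$ say that costs curve more sharply as the resource becomes scarce. The first column agrees with the guidance of Keehan et al. (2025). The second shows that it reverses with the direction of skew.

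## 6. Discussion

In the regime of Theorem 1, planning against the sample average is a statistically optimal use of the data. This does not depend on concavity in the noise. The distinction between objective and constraint uncertainty instead affects how many samples are needed before MPC can be improved upon.

The results are asymptotic in the noise level, with the discount factor fixed. They require an interior steady state, so they do not cover the transient selling problem of Keehan et al. (2025) or purely linear hydrothermal models. We have also not determined the minimax constant when $N\sigma^2$ tends to a positive finite limit.

## Appendix A. Local Regularity

Assumptions 1 and 2 hold throughout Appendices A–D. Change state coordinates so that $\|\Gamma\|<\rho<1$. This does not affect $\iota$ or $\psi$.

For small $r>0$, let $\mathcal X_0$ and $\Xi_0$ be the closed balls about $\bar x$ and $\mu$ of radii $r$ and $r^2$. Define

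$$
\mathcal T=\{(x,u,\xi):x\in\mathcal X_0,\ \xi\in\Xi_0,\ \|u-\bar u-K(x-\bar x)\|\le r^{5/4}\}.
$$

For small $r$, this set is interior to the feasible triples, $\varphi$ is smooth on it, and $\|f-\bar x\|\le\rho r$ on it.

Let $\mathcal Q$ be the set of distributions on $\Xi_0$. Give signed measures the norm dual to the Sobolev space $H^\ell(\Xi_0)$, with a fixed integer $\ell>m/2+2$. This is a Hilbert norm. By its definition and the embedding $H^\ell\subset C^2$,

$$
\Big|\int g\,d\nu\Big|\le C\|g\|_{C^\ell}\|\nu\|,\quad
\|\delta_\xi-\delta_{\xi'}\|\le C\|\xi-\xi'\|,\quad
\|Q-\delta_{\mathbb E_Q\xi}\|\le C\,\mathbb E_Q\|\xi-\mathbb E_Q\xi\|^2 .\tag{3}
$$

Call a function of $(x,\xi,Q)$ *smooth* if it has the following two properties. It is $C^\infty$ when $Q$ is restricted to the convex hull of any finite subset of $\mathcal Q$. Each derivative involving measure directions $\nu_1,\dots,\nu_j$ is bounded by $C\prod_i\|\nu_i\|$, where $C$ may depend on the order but not on the subset. The same definition applies to functions of two distributions.

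**Lemma 1.** *One can fix $r$ so that the following hold for $Q\in\mathcal Q$ and $(x,\xi)\in\mathcal X_0\times\Xi_0$.*

1. *The minimizer $u_Q$ is unique, $\|u_Q-\bar u-K(x-\bar x)\|\le r^{5/4}/2$, and $\|\nabla_xy_Q\|\le\rho$. Also $(F_Q)_{uu}\succeq H/2$ on $\mathcal T$, and $a_Q(x,u,\xi)\ge c\|u-u_Q\|^2$ for every feasible $u$.*
2. *The functions $V_Q(x)$ and $u_Q(x,\xi)$ are smooth.*
3. *We have $u_\mu(\bar x,\mu)=\bar u$, $\nabla V_\mu(\bar x)=\bar\lambda$, and $\nabla^2V_\mu(\bar x)=M$.*

*Proof.* **Step 1: an invariant class.** Let $\mathcal V$ consist of the convex $C^\infty$ functions on $\mathcal X_0$ with

$$
\|\nabla V(\bar x)-\bar\lambda\|\le r^{3/2},\qquad\sup\|\nabla^2V-M\|\le r^{1/2}.
$$

For $V\in\mathcal V$, let $F=\varphi+\beta V\circ f$, and let $v$ be its minimum over controls in $\mathcal T$. The Hessian of $F$ in $(x,u)$ differs from its nominal value by

$$
\beta(A,B)^\top(\nabla^2V-M)(A,B)+O(r).
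$$

The nominal Hessian has blocks $F_{uu}=H$ and $F_{ux}=-HK$, and Schur complement $M$.

It follows that $F_u=O(r^{3/2})$ at $u=\bar u+K(x-\bar x)$. The minimizer therefore lies within $O(r^{3/2})$ of this point. It is smooth by the implicit function theorem, and the next state has Jacobian $\Gamma+O(r^{1/2})$. Expanding the optimality condition and the Schur complement gives

$$
\begin{aligned}
\nabla_xv(\bar x,\xi)-\bar\lambda&=\beta\Gamma^\top(\nabla V(\bar x)-\bar\lambda)+O(r^2),\\
\nabla_x^2v(x,\xi)-M&=\beta\Gamma^\top(\nabla^2V(y)-M)\Gamma+O(r),
\end{aligned}
$$

where $y$ is the next state. Partial minimization and averaging preserve convexity. Since $\beta<1$, the restricted Bellman operator maps $\mathcal V$ into itself for small $r$ and all $Q\in\mathcal Q$.

Iterate it from $V^0(x)=\bar\lambda^\top(x-\bar x)+\frac12(x-\bar x)^\top M(x-\bar x)$. By contraction, the iterates $V^i$ converge uniformly to a function $V^\infty$. When $Q=\delta_\mu$, Assumption 2 shows that every iterate satisfies the identities in part 3.

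**Step 2: derivative bounds.** We bound $D_x^jD_Q^kV^i$ uniformly in $i$, by induction first on $k$ and then on $j$. Step 1 covers $k=0$, $j\le2$. Write $F^i,v^i,u^i,y^i$ for the quantities built from $V^i$. The identities $F^i_u=0$ and $F^i_{ux}+F^i_{uu}u^i_x=0$ give

$$
D_x^3v^i=D^3F^i[(I,u_x^i)^{\otimes3}],\qquad D_Qv^i=\beta(D_QV^i)(y^i,Q).
$$

Differentiate the first identity if $k=0$, and the second if $k\ge1$. In either case,

$$
D_x^jD_Q^kv^i=\beta(D_x^jD_Q^kV^i)[(y_x^i)^{\otimes j}]+\text{other terms}.
$$

The other terms involve only derivatives of $\varphi$, the bounded matrix $(F^i_{uu})^{-1}$, and derivatives of $V^i$ that come earlier in the induction.

Differentiating $V^{i+1}=\int v^i\,dQ$ also produces integrals of $D_x^jD_Q^{k-1}v^i$ against a measure direction. These are bounded by (3) and the induction hypothesis. The supremum norms $n_i$ of $D_x^jD_Q^kV^i$ thus satisfy $n_{i+1}\le\beta n_i+C$, which completes the induction. By Arzelà–Ascoli, $V^\infty$ is smooth, and so is its minimizer.

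**Step 3: global optimality.** The restricted policy is feasible, so $V_Q\le V^\infty$ on $\mathcal X_0$. Extend $V^\infty$ to a convex function $\underline V$ on $\mathcal X$ by taking the supremum of its tangent planes.

Fix $x_0\in\mathcal X_0$ and $\xi\in\Xi_0$. At the restricted minimizer, the convex function $\varphi+\beta\underline V\circ f$ has gradient $(\nabla_xv^\infty(x_0,\xi),0)$. Hence, for every feasible $(x,u)$,

$$
\varphi(x,u,\xi)+\beta\underline V(f(x,u,\xi))\ge v^\infty(x_0,\xi)+\nabla_xv^\infty(x_0,\xi)^\top(x-x_0).
$$

Minimize over $u$, integrate against $Q$, and take the supremum over $x_0$. This shows that the full Bellman operator does not decrease $\underline V$. Thus $V_Q\ge\underline V$, and $V_Q=V^\infty$ on $\mathcal X_0$.

Finally, $a_Q$ grows quadratically within distance $r^{5/4}/2$ of $u_Q$. Convexity and boundedness of $\mathcal U$ extend this to all feasible controls, with a smaller constant. ∎

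For $P,Q\in\mathcal Q$, let $R(Q,P)$ be the regret of the rule $u_Q$ under $P$.

**Lemma 2.** *At $Q=\delta_\mu$ we have $D_Qu_Q(\bar x,\mu)[\nu]=\int\iota\,d\nu$. Define*

$$
\mathcal E_P(Q)=R(Q,P)-\Big\|\int\psi\,d(Q-P)\Big\|^2 .
$$

*For $P,Q,Q'\in\mathcal Q$ and $d=\|Q-P\|+\|Q'-P\|$,*

$$
|\mathcal E_P(Q)-\mathcal E_P(Q')|\le C\|Q-Q'\|\,d\,(d+\|P-\delta_\mu\|).\tag{4}
$$

*In particular,*

$$
|\mathcal E_P(Q)|\le C\|Q-P\|^2(\|Q-P\|+\|P-\delta_\mu\|).\tag{5}
$$

*Proof.* At $\delta_\mu$, the derivative $\dot V=D_QV_Q[\nu]$ satisfies

$$
\dot V(x)=\int v_\mu(x,\xi)\,d\nu(\xi)+\beta\dot V(y_\mu(x,\mu)).
$$

Thus $\nabla\dot V(\bar x)=(I-\beta\Gamma^\top)^{-1}\int\lambda\,d\nu$. Differentiating the optimality condition gives $H\dot u+\beta B^\top\nabla\dot V(\bar x)=0$. Since $\nu$ has total mass zero, the first claim follows.

The cost of $u_Q$ under $P$ is the limit of

$$
J^{i+1}(x)=\int\big[\varphi(x,u_Q,\xi)+\beta J^i(y_Q)\big]\,dP,\qquad J^0=0 .
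$$

The induction in Step 2 applies, with $k$ now counting derivatives in $(Q,P)$. Hence $R$ is smooth. By (1), $0\le R(Q,P)\le C\|Q-P\|^2$, so $D_QR(P,P)=0$.

When all noise equals $\mu$, contraction keeps the trajectory of $u_Q$ within $C\|Q-\delta_\mu\|$ of $\bar x$. Expanding (1) gives

$$
R(Q,\delta_\mu)=\Big\|\int\psi\,dQ\Big\|^2+O(\|Q-\delta_\mu\|^3).
$$

By polarization, $D_Q^2\mathcal E_P(Q)$ vanishes at $P=Q=\delta_\mu$. Smoothness then bounds it by $C(\|Q-\delta_\mu\|+\|P-\delta_\mu\|)$. Integrating from $P$ bounds $D_Q\mathcal E_P$ by $Cd(d+\|P-\delta_\mu\|)$ on the segment from $Q'$ to $Q$. Integrating along that segment proves (4). Taking $Q'=P$ gives (5). ∎

To handle shocks outside $\Xi_0$, we use two standard consequences of contraction and optimality. They hold for all distributions on $\Xi$:

$$
\|V_P-V_Q\|_\infty\le\frac{\sup_x\big|\int v_Q(x,\cdot)\,d(P-Q)\big|}{1-\beta},\qquad
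a_P(x,u_Q(x,\xi),\xi)\le2\beta\|V_P-V_Q\|_\infty .\tag{6}
$$

**Lemma 3.** *Let $P=(1-\eta)Q+\eta Q'$, where $Q\in\mathcal Q$ and $Q'$ is any distribution on $\Xi$. For small $\eta$, uniformly in $Q$ and $Q'$, we have $\|u_P-u_Q\|\le C\eta$ on $\mathcal X_0\times\Xi_0$, and*

$$
|a_P-a_Q|\le C\eta(\|u-u_Q\|+\eta)\quad\text{on }\mathcal T.\tag{7}
$$

*If $Q=\delta_\mu$ and $Q'=\delta_z$, with $z$ fixed in the domain of $\lambda$, then*

$$
\frac{u_P(x,\mu)-u_\mu(x,\mu)}{\eta}\to\iota(z)\quad\text{as }(x,\eta)\to(\bar x,0).\tag{8}
$$

*Proof.* By (6) and quadratic growth, $\|u_P-u_Q\|\le C\sqrt\eta$ on $\mathcal X_0\times\Xi_0$. Thus $(x,u_P,\xi)\in\mathcal T$, and no constraint binds there.

Take $x\in\operatorname{int}\mathcal X_0$, $\xi\in\Xi_0$, and $q\in\partial_xv_P(x,\xi)$. Then $(q,0)$ is a subgradient of $F_P$ at $(x,u_P)$. Hence

$$
(q,0)=\nabla_{(x,u)}F_Q(x,u_P,\xi)+\beta(A,B)^\top p'
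$$

for some $p'\in\partial V_P(y_P)-\nabla V_Q(y_P)$. Subtract the identity $(\nabla_xv_Q,0)=\nabla_{(x,u)}F_Q(x,u_Q,\xi)$. With bars denoting Hessians of $F_Q$ averaged between the two controls, we obtain

$$
u_P-u_Q=-\beta\bar F_{uu}^{-1}B^\top p',\qquad
q-\nabla_xv_Q=\beta(A-B\bar F_{uu}^{-1}\bar F_{ux})^\top p'.\tag{9}
$$

The matrix in parentheses is $\nabla_xy_Q+O(\sqrt\eta)$, so its norm is at most one for small $\eta$.

Let $\vartheta$ be the supremum of $\|p\|$ over $p\in\partial V_P(x)-\nabla V_Q(x)$ and $x\in\operatorname{int}\mathcal X_0$. It is finite by Assumption 1. For uniformly Lipschitz convex functions, subdifferentiation at interior points commutes with expectation. So (9) gives $\vartheta\le\beta\vartheta+C\eta$.

Consequently $V_P-V_Q$ is $C\eta$-Lipschitz on $\mathcal X_0$, and (9) gives $\|u_P-u_Q\|\le C\eta$. Suppressing $x$ and $\xi$, we have

$$
a_P(u)-a_Q(u)=-a_Q(u_P)+\beta\big[(V_P-V_Q)(f(u))-(V_P-V_Q)(y_P)\big],
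$$

which proves (7).

For (8), note that $v_P(\cdot,z)\to v_\mu(\cdot,z)$ uniformly. When finite convex functions converge on an open set, their subgradients along convergent points approach the subdifferential of the limit (Rockafellar 1970, Theorem 24.5). Hence $\partial_xv_P(x,z)\to\{\lambda(z)\}$. By (9), every $p\in\partial V_P(x)-\nabla V_\mu(x)$ satisfies

$$
p/\eta=\lambda(z)-\bar\lambda+\beta\Gamma^\top p'/\eta+o(1),
$$

where $p'$ is a vector of the same kind at $y_P\to\bar x$.

Let $e$ be the limit superior, over all such choices, of $\|p/\eta-(I-\beta\Gamma^\top)^{-1}(\lambda(z)-\bar\lambda)\|$. It is finite and satisfies $e\le\beta e$, so $e=0$. The first identity in (9) now gives (8). ∎

## Appendix B. Proof of Theorem 1

We first bound the regret of every policy. The argument is the integration-by-parts proof of the van Trees inequality (see Gill and Levit 1995), applied to a target that depends on the data.

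**Lemma 4.** *Let $N\to\infty$, and let $z\in\Xi_0\setminus\{\mu\}$ possibly depend on $N$. Put $w=\|z-\mu\|$ and $\eta_0=\sigma^2/w^2$. If $\eta_0\to0$, $N\eta_0\to\infty$, and $\iota(z)/w\to\iota_\infty$, then*

$$
\liminf\frac N{\sigma^2}W_\star^0\ge\frac{\iota_\infty^\top H\iota_\infty}{2(1-\beta)} .
$$

*Proof.* Fix $\varepsilon\in(0,1)$. For $\eta\in[(1-\varepsilon)\eta_0,\eta_0]$, the distribution $P_\eta=(1-\eta)\delta_\mu+\eta\delta_z$ belongs to $\mathcal P_\sigma\cap\mathcal Q$. Give $\eta$ a squared-cosine prior density that vanishes at both endpoints. Its Fisher information is $4\pi^2/(\varepsilon\eta_0)^2$. Expectations below include this prior. It suffices to consider policies whose Bayes regret tends to zero.

Fix $t$. By (1), quadratic growth, and induction on $t$, we have $(x^t,u^t,\xi^t)\to(\bar x,\bar u,\mu)$ in probability. Let $G$ be the event that their distance is at most a deterministic threshold. Choose the threshold to tend to zero slowly enough that $\Pr(G)\to1$.

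At time $t$ the policy has seen $N+t$ Bernoulli observations. Let $\mathsf s$ be the derivative in $\eta$ of the logarithm of the prior times their likelihood. Then

$$
\mathbb E\mathsf s^2\le\frac{N+t}{(1-\varepsilon)\eta_0(1-\eta_0)}+\frac{4\pi^2}{\varepsilon^2\eta_0^2}=\frac{(1+o(1))N}{(1-\varepsilon)\eta_0}.
$$

Put $e=u^t-u_{P_\eta}(x^t,\xi^t)$. Given the observations and any random seed, $x^t$, $u^t$, and $G$ do not depend on $\eta$. Integration by parts gives

$$
\mathbb E[\mathbf 1_Ge\,\mathsf s]=\mathbb E[\mathbf 1_G\,\partial_\eta u_{P_\eta}(x^t,\xi^t)]=w(\iota_\infty+o(1)).
$$

The last step uses Lemma 2, smoothness, and $\|\delta_z-\delta_\mu\|\le Cw$.

On $G$ we have $a_{P_\eta}=(\frac12+o(1))e^\top He$. By Cauchy–Schwarz,

$$
\mathbb Ea_{P_\eta}(x^t,u^t,\xi^t)\ge(1-\varepsilon)\frac{\sigma^2}{2N}\big(\iota_\infty^\top H\iota_\infty-o(1)\big).
$$

Sum the first $T$ terms of (1) and pass to the limit. Then let $T\to\infty$ and $\varepsilon\to0$. ∎

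We also need moment bounds. For independent, identically distributed, centred vectors $Y_i$ in a Hilbert space, their average $\bar Y$ satisfies

$$
\mathbb E\|\bar Y\|^2=\frac{\mathbb E\|Y_1\|^2}N,\qquad \mathbb E\|\bar Y\|^4\le\frac{3(\mathbb E\|Y_1\|^2)^2}{N^2}+\frac{\mathbb E\|Y_1\|^4}{N^3}.
$$

If $\|Y_1\|\le C$ and $\mathbb E\|Y_1\|^2\le C\sigma^2$, Cauchy–Schwarz then gives $\mathbb E\|\bar Y\|^3\le C(\sigma^3N^{-3/2}+\sigma^2N^{-2})$.

*Proof of Theorem 1.* In both stated regimes, $N\sigma^2\to0$.

**The minimax lower bound.** Choose a unit vector $e$ with $\|\psi'e\|=\kappa$, and take $z=\mu+\sigma N^{1/4}e$. Then $z\to\mu$ and $\eta_0=N^{-1/2}$. Lemma 4 and $W_\star\ge W^0_\star$ give $\liminf NW_\star/\sigma^2\ge\kappa^2$.

**The upper bound for MPC.** Take $P\in\mathcal P_\sigma$ with mean $\mu_P$. Put $Z=\mu_N-\mu_P$ and $\eta=P(\Xi\setminus\Xi_0)\le C\sigma^2$. Let $\tilde P$ be $P$ conditioned on $\Xi_0$. By (3), for small $\sigma$,

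$$
\|\tilde P-\delta_{\mu_P}\|\le C\sigma^2,\qquad\|\tilde P-\delta_\mu\|\le C\sigma .
$$

Regret is bounded, so samples with $\mu_N\notin\Xi_0$ contribute at most $C\mathbb E\|Z\|^3$. For the other samples, $Q=\delta_{\mu_N}$ belongs to $\mathcal Q$ and $\|Q-\tilde P\|\le C(\|Z\|+\sigma^2)$.

Condition on such a sample, and split (1) at the first time the noise leaves $\Xi_0$. Before that time, the trajectory stays in $\mathcal T$ and is driven by $\tilde P$. By (7), these terms contribute at most

$$
R(Q,\tilde P)+C\eta(\|Q-\tilde P\|+\eta).
$$

The noise has left $\Xi_0$ by time $t$ with probability at most $t\eta$. By (6), the remaining terms contribute at most $C\eta(\|Z\|+\omega)$, where $\omega=\|V_P-V_{\mu_P}\|_\infty$.

Taylor expansion gives

$$
\int\psi\,d(Q-\tilde P)=\psi'Z+O(\sigma\|Z\|+\|Z\|^2+\sigma^2).
$$

Apply (5), take expectations, and use the moment bounds. For every $N$ and small $\sigma$, we obtain

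$$
\operatorname{Reg}(\mathrm{MPC},P)\le\frac{\kappa^2\sigma^2}N+C\Big(\frac{\sigma^3}{\sqrt N}+\frac{\sigma^2}{N^2}+\sigma^4+\sigma^2\omega\Big).\tag{10}
$$

By (6) and Assumption 1, $\omega\le C\sigma$. Under regular objective uncertainty, $v_Q(x,\cdot)$ has gradient $\varphi_1(x,u_Q(x,\cdot))$, which is uniformly Lipschitz by strong convexity. Its linear term cancels in (6), so $\omega\le C\sigma^2$. In either stated regime, the remainder in (10) is $o(\sigma^2/N)$, uniformly in $P$. Together with the lower bound, this proves the first two limits.

**The lower bound for SDP.** Fix $z\ne\mu$ in the domain of $\lambda$. Let $P=(1-\eta)\delta_\mu+\eta\delta_z$ with $\eta=\sigma^2/\|z-\mu\|^2$. Since $N\eta\to0$, the sample contains exactly one copy of $z$ with probability $(1+o(1))N\eta$. Condition on this event.

For fixed $T$, the first $T$ noise outcomes equal $\mu$ with probability tending to one. Apply (8) to $P_N$, whose weight on $z$ is $1/N$. Inductively for $t\le T$,

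$$
x^t\to\bar x,\qquad u^t-u_\mu(x^t,\mu)=\frac{\iota(z)+o(1)}N .
$$

By (7) and $\eta=o(1/N)$,

$$
a_P(x^t,u^t,\mu)=\frac{\iota(z)^\top H\iota(z)+o(1)}{2N^2}.
$$

Hence $\liminf NW_{\rm S}/\sigma^2\ge(1-\beta^T)\|\psi(z)\|^2/\|z-\mu\|^2$. Let $T\to\infty$ and take the supremum over $z$. ∎

## Appendix C. Proof of Theorem 2

Apply the moment bounds to $\delta_{\xi_i}-P$. By (3) and (5), uniformly over $P\in\mathcal P_\sigma\cap\mathcal Q$,

$$
\mathbb ER(P_N,P)=\frac{\mathbb E\|\psi(\xi)-\mathbb E\psi(\xi)\|^2}{N}+o(\sigma^2/N).
$$

The numerator is at most $\Lambda_0^2\sigma^2$. Two-point distributions on $\{\mu,z\}$ with second moment $\sigma^2$ about $\mu$ approach this bound. This proves the limit for SDP.

For part 1, use the proof of Theorem 1. Here $\eta=0$ in the MPC bound, so the term $\sigma^2\omega$ in (10) is absent.

For part 2, Lemma 4 applies to every fixed $z\in\Xi_0\setminus\{\mu\}$. It gives the lower bound $\Lambda_0^2$, which SDP attains. If $\psi$ is not affine, choose $z$ with $\psi(z)\ne\psi'(z-\mu)$, and give it probability $\eta=\sigma^2/\|z-\mu\|^2$, with the rest at $\mu$. By (5) and Jensen's inequality, the regret of MPC is at least

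$$
\|\mathbb E\psi(\mu_N)-\eta\psi(z)\|^2-o(\sigma^4)=\eta^2\|\psi'(z-\mu)-\psi(z)\|^2-o(\sigma^4).
$$

This has order $\sigma^4$, which dominates $\sigma^2/N$.

For part 3, let $\hat Q$ be the distribution used by the switching policy, and put $D=\operatorname{diam}\Xi$. By (3), $\|\hat Q-P_N\|\le C/N$.

Set $Y_i=\|\xi_i-\mu\|^2$ and $Y=\sum_iY_i$. Whenever SDP is selected, $Y>2D^2$. Since $\sum_iY_i^2\le D^2Y$, this implies $Y^2\le2\sum_{i\ne j}Y_iY_j$. Therefore

$$
\mathbb E\|\hat Q-\delta_{\mu_N}\|^2\le\frac C{N^2}\sum_{i\ne j}\mathbb E[Y_iY_j]\le C\sigma^4 .
$$

Lemma 2 gives $|R(Q,P)-R(Q',P)|\le C\|Q-Q'\|(\|Q-Q'\|+\|Q'-P\|)$. The switching policy's regret thus differs from that of MPC by $O(\sigma^4+\sigma^3N^{-1/2})$, and from that of SDP by $O(N^{-2}+\sigma N^{-3/2})$. These are $o(\sigma^2/N)$ in the first and second regimes, respectively. ∎

## Appendix D. Proof of Theorem 3 and Corollary 1

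*Proof of Theorem 3.* Put $Z=\mu_N-\mu$ and $s^2=N^{-1}\sum_i\|\xi_i-\mu\|^2$. By (3),

$$
\|P_N-\delta_{\mu_N}\|\le Cs^2,\qquad\|P-\delta_\mu\|\le C\sigma^2 .
$$

Applying (4) with $Q=P_N$ and $Q'=\delta_{\mu_N}$ gives

$$
\Delta_N=\frac{\mathbb E\|\psi(\xi)\|^2-\|b\|^2}{N}-\mathbb E\|\psi(\mu_N)-b\|^2+O\big(\mathbb E[s^2(\|Z\|^2+s^4+\sigma^4)]\big).\tag{11}
$$

Independence, centring, and boundedness give

$$
\mathbb E[s^2\|Z\|^2]\le\frac{\sigma^4}N+\frac{m_4}{N^2},\qquad\mathbb Es^6\le\sigma^6+C\Big(\frac{\sigma^4}N+\frac{m_4}{N^2}\Big).
$$

So the remainder in (11) has the claimed size.

Let $\chi(z)=\langle\psi'z,\psi''[z,z]\rangle$. Then $\|\psi(\mu+z)\|^2=\|\psi'z\|^2+\chi(z)+O(\|z\|^4)$, and hence $S=\mathbb E\chi(\xi-\mu)+O(m_4)$. Since $\chi$ is a cubic form, $\mathbb E\chi(Z)=N^{-2}\mathbb E\chi(\xi-\mu)$. Also $b=O(\sigma^2)$ and $\mathbb E\psi(\mu_N)=O(\sigma^2/N)$. It follows that

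$$
\mathbb E\|\psi(\mu_N)-b\|^2=\frac{\mathbb E\|\psi'(\xi-\mu)\|^2}N+\frac S{N^2}+\|b\|^2+O\Big(\frac{\sigma^4}N+\frac{m_4}{N^2}\Big).
$$

Substitution in (11) completes the proof. ∎

*Proof of Corollary 1.* In part 1, $N^\star\to\infty$ because $\|b\|\le C\sigma^2$. Theorem 3 gives

$$
\frac{N\Delta_N}S=1-\frac1N-\frac N{N^\star}\big(1+O(\sigma^2)\big)+O\Big(\frac{\sigma^4}S+\frac{m_4}{NS}\Big).
$$

For large fixed $N_0$ and small $\sigma$, the right side is positive on $N_0\le N\le(1-\varepsilon)N^\star$ and negative on $N\ge(1+\varepsilon)N^\star$. If $S/m_4\to\infty$, it tends to $1-1/N>0$ for each of the finitely many $N$ with $2\le N<N_0$.

In part 2, use $m_4\ge\sigma^4$. For all $N\ge2$ and small $\sigma$,

$$
\Delta_N\le\frac{S/2+Cm_4}{N}-\|b\|^2+C\sigma^6<0 .\qquad∎
$$

## Appendix E. Proof of Proposition 1

Evaluate all derivatives at the steady state. In both problems the Riccati equation is

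$$
M=\frac{k''(h''+\beta M)}{k''+h''+\beta M}.
$$

The right side maps $[0,k'']$ continuously into $(0,k'')$, so a positive solution exists. Also $\Gamma=k''/(k''+h''+\beta M)\in(0,1)$. Thus Assumption 2 holds.

Put $g=h+\beta V_\mu$. The third-derivative identity in the proof of Lemma 1 gives $V_\mu'''=(1-\Gamma)^3k'''+\Gamma^3g'''$. Hence

$$
V_\mu'''=\frac{(1-\Gamma)^3k'''+\Gamma^3h'''}{1-\beta\Gamma^3}<0,\qquad g'''<0 .
$$

With random inflow, $v_\mu(x,\xi)=V_\mu(x+\xi-\mu)$ locally. So $\lambda'=M>0$ and $\lambda''=V_\mu'''<0$.

With random price, $\lambda=k'(s)-\xi=g'(\bar x+1-s)$. Differentiating twice in $\xi$ gives

$$
\lambda'=-\frac{g''}{k''+g''}<0,\qquad\lambda''=\frac{k'''g''+k''g'''}{(k''+g'')^3}<0 .
$$

In both cases $\psi$ is a nonzero multiple of $\lambda-\bar\lambda$. Thus $\psi'\psi''$ is positive for random prices and negative for random inflows. Section 2.2 gives $\Lambda_0>\kappa>0$, and Section 4.1 gives the table. ∎
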